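# A depth-free log(1/ε) ratio for path-metric pruning with slack ε, and a matching lower bound under the Small-Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

The ℓ¹-path-metric bounds the error made when a ReLU network is pruned. Gonon, Brisebarre, Riccietti and Gribonval proposed to keep the $k$ parameters that minimize it, and approached this combinatorial problem by ranking parameters individually. This paper determines, up to absolute constants, how far their method can be improved in polynomial time at fixed depth $D$ when $(1+\varepsilon)k$ parameters may be kept, for fixed $\varepsilon\leqslant 1/2$. Their method can lose a factor of order $D$. We give a randomized, rescaling-invariant algorithm that loses only $O(\log(1/\varepsilon))$ at every depth and width, and $O(\log k)$ when the budget must be met exactly. Conversely, under the Small-Set Expansion Hypothesis and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, every polynomial-time method loses $\Omega(\min\{D,\log(1/\varepsilon)\})$. This lower bound also applies to the true functional error of the mask, so a sharper error bound cannot circumvent it. All results concern masking without retraining.

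## 1 Introduction

A basic question about pruning is how close an efficient method can come to the best mask. Consider a ReLU network with parameters $\theta$, of which $n$ are nonzero, and let $\theta_I$ be obtained by setting to zero those in a set $I$. Gonon et al. [2024a, Theorem 3.1] prove that the corresponding functions satisfy

$$\|R_\theta(x)-R_{\theta_I}(x)\|_1\leqslant \max(\|x\|_\infty,1)\,\Delta(I),\qquad \Delta(I):=\|\Phi(\theta)-\Phi(\theta_I)\|_1, \tag{1}$$

where $\Phi$ is the path-lifting (see Section 2). For a budget of $k$ parameters, their Problem (6) is then

$$\mathrm{OPT}_k:=\min_{|I|\geqslant n-k}\Delta(I). \tag{2}$$

They address it by *Φ-pruning*, which removes the parameters $i$ with the smallest costs $\Delta(\{i\})$. These costs are also the scores of SynFlow [Tanaka et al., 2020], which recomputes them as pruning proceeds. Neither work bounds the ratio between the error of its mask and $\mathrm{OPT}_k$.

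Say that an algorithm has **ratio $\rho$ with slack $\varepsilon$** if, for every $\theta$ and $k$, it keeps at most $(1+\varepsilon)k$ parameters and achieves $\Delta(I)\leqslant\rho\,\mathrm{OPT}_k$. The available methods have two drawbacks:

- those based on individual costs **deteriorate linearly with the depth** $D$, even with slack (Proposition 2.1);
- general submodular optimization gives a ratio $1+1/\varepsilon$, which **deteriorates linearly with the inverse slack** (Section 4).

**The first contribution is a lower bound for all efficient methods** (Theorem 3.1). Under the Small-Set Expansion Hypothesis and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, the ratio is $\Omega(\min\{D,\log(1/\varepsilon)\})$. On the networks we construct, every mask changes the function by exactly $\Delta(I)\,\mathrm{ReLU}(x)$. Gonon et al. [2024a] ask for sharper versions of (1), based on other norms or on expectations over inputs. Whatever their other benefits, such bounds cannot lead to masks that beat this ratio for the true error.

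**The second contribution is an algorithm that meets the lower bound** (Theorem 4.1). Its ratio is $O(\log(1/\varepsilon))$ at every depth, and $O(\log k)$ without slack. This part is unconditional. Under the two assumptions above, the best polynomial-time ratio for fixed $D$ and $\varepsilon\leqslant1/2$ is therefore

$$\Theta\big(\min\{D,\ \log(1/\varepsilon)\}\big). \tag{3}$$

Thus Φ-pruning is optimal up to a constant until the depth reaches about $\log(1/\varepsilon)$. Beyond that depth its ratio keeps growing, while the best achievable ratio does not.

The main technical step treats $\Delta$ as the hitting probability of a Markov chain. For reversible chains, Raghavendra et al. [2010] obtain a logarithmic approximation of the spectral profile by rounding a semidefinite relaxation of the Dirichlet form. The chain of a network is acyclic, and its one-step Dirichlet form can underestimate hitting probabilities by a factor of order $D$. We replace that form with a quadratic variation along stopping times, and prove that it can be rounded with no loss in the depth.

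**Plan.** Section 2 introduces the model and analyzes Φ-pruning. Sections 3 and 4 state the lower bound and the matching guarantee, and outline the arguments. Complete proofs are in the appendices.

## 2 Model, path-lifting and hitting probabilities

**Model.** We use the networks of Gonon et al. [2024b]: directed acyclic graphs with ReLU, identity and max-pooling neurons, a weight $\theta^{u\to v}$ on each edge, and a bias $b_v$ on each non-input neuron. The depth is the largest number of edges on a path. We denote by $V$ the set of nonzero parameters, with $n=|V|$ and $1\leqslant k\leqslant n$. Parameters are rational, and running times refer to their binary encoding. Randomized algorithms must succeed with probability at least $2/3$. We use the convention $1/0=\infty$.

**Path-lifting.** For a path $p$ ending at an output neuron, $\Phi_p(\theta)$ is the product of its weights, multiplied by the bias of its first neuron if that neuron is not an input. Identify $p$ with this set of at most $D$ parameters. Then

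$$\Delta(I)=\sum_{p:\ p\cap I\neq\emptyset}|\Phi_p(\theta)|. \tag{4}$$

In particular, $\Delta$ is nondecreasing and submodular, and $\Delta(\emptyset)=0$.

**The chain of a network.** An *acyclic chain on $V$* is a Markov chain $(X_t)_{t\geqslant0}$ on $V\cup\{o,\partial\}$ that starts at $o$, is absorbed at $\partial$, and visits no other state twice. Thus $X_{n+1}=\partial$. The *capacity* of $I\subseteq V$ is

$$\mathrm{Cap}(I):=\mathbb P(X_t\in I\text{ for some }t).$$

The following lemma restates the Markov interpretation of path weights of Barron and Klusowski [2018].

**Lemma 2.1.** *If $\Phi(\theta)\neq0$, one can compute in polynomial time an acyclic chain such that $\Delta(I)=\|\Phi(\theta)\|_1\,\mathrm{Cap}(I)$ for all $I\subseteq V$. Its law is invariant under neuron-wise rescalings of $\theta$.*

The lemma also holds when some parameters cannot be pruned, and under the weight-sharing of Gonon et al. [2024a, Definition G.4], which covers circular convolutions. In these cases $V$ is the set of prunable parameters, counted without repetition.

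**The ratio of Φ-pruning.** Our point of comparison is the following elementary fact.

**Proposition 2.1.** *At depth at most $D$, Φ-pruning has ratio $D$ without slack. With slack $\varepsilon\geqslant0$, its worst-case ratio is at least $D/(1+\varepsilon)$. This lower bound persists if the costs are recomputed on any schedule, as in SynFlow.*

Both statements are proved in Appendix A.

## 3 A lower bound for efficient pruning

In a regular graph, the *expansion* of a set is the probability that one step of the random walk, started uniformly in the set, leaves it.

**Small-Set Expansion Hypothesis** (SSEH) [Raghavendra and Steurer, 2010]. *For every $\eta>0$ there is $\delta>0$ such that it is NP-hard to distinguish regular graphs in which some set of density $\delta$ has expansion at most $\eta$ from those in which every such set has expansion at least $1-\eta$.*

SSEH implies the Unique Games Conjecture. A proof of the latter was recently announced [OpenAI, 2026], but SSEH remains open to our knowledge.

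**Theorem 3.1.** *Assume SSEH and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. There is an absolute constant $c>0$ such that, for every fixed $D\geqslant1$ and $\varepsilon\in[0,1/2]$, no randomized polynomial-time algorithm has ratio*

$$c\,\min\{D,\ \ln(1/\varepsilon)\}$$

*with slack $\varepsilon$ on networks of depth at most $D$.*

In particular, under these assumptions, Problem (2) has no constant-factor approximation at unbounded depth.

**The true functional error.** Whenever the ratio above is at least one, the hard networks are layered and bias-free, with nonnegative weights, one input and one output. They satisfy

$$R_\theta(x)-R_{\theta_I}(x)=\Delta(I)\,\mathrm{ReLU}(x)\qquad\text{for all }I\text{ and }x. \tag{5}$$

The lower bound therefore also holds for minimizing the uniform error on $[-1,1]$. It holds as well for the $L^p$ error under any input distribution for which ReLU has finite nonzero $L^p$ norm.

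**Proof sketch of Theorem 3.1.** We unroll $\ell$ steps of a random walk into a network of depth $2\ell$. Suppose that the graph has a set of measure $1/q$ which the walk rarely enters or leaves. Pruning this set at all $\ell$ steps repeatedly destroys the same paths, and costs $O(1/q)$. If instead all small sets expand, a second-moment argument shows that removing even half as many parameters, in any positions, costs $\Omega(\ell/q)$.

A theorem of Raghavendra et al. [2012] makes these cases hard to distinguish with $q=e^{O(\ell)}$. A slack of order $1/q$ is then too small to help. The details are in Appendix B. A related use of SSEH, for choosing vertices that touch few edges, appears in Gandhi and Kortsarz [2015].

## 4 Rescaling-invariant pruning that matches the lower bound

**Theorem 4.1.** *There are an absolute constant $C$ and a randomized polynomial-time algorithm which, given a network, a budget $k\geqslant1$ and $\varepsilon\in[0,1/2]$, returns a set $I$ with $n-|I|\leqslant(1+\varepsilon)k$ such that, with probability at least $2/3$,*

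$$\Delta(I)\leqslant C\,\ln\big(1+\min\{k,1/\varepsilon\}\big)\,\mathrm{OPT}_k. \tag{6}$$

*The algorithm accesses the network only through the chain of Lemma 2.1, and is therefore rescaling-invariant.*

Taking the better of this mask and the Φ-pruning mask gives the upper bound in (3).

**Comparison with general methods.** By (4), Problem (2) is a weighted minimum-union problem. For explicitly given set systems, Chlamtáč et al. [2017] obtain ratio $n^{1/4+\delta}$ for every $\delta>0$, with conditional evidence that the exponent is optimal. For monotone submodular functions given by an oracle, polynomially many queries cannot achieve ratio $o(\sqrt{n/\ln n})$ [Svitkina and Fleischer, 2011].

With slack, one can minimize the convex extension of Lovász [1983] over $\{z\in[0,1]^V:\sum_i z_i\geqslant n-k\}$ and prune $\{i:z_i\geqslant\varepsilon/(1+\varepsilon)\}$. This standard rounding, used for cuts by Hayrapetyan et al. [2005], has ratio $1+1/\varepsilon$. Theorem 4.1 gains on these methods by using the Markov property.

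*Table 1: Approximation ratios for Problem (2), with $0<\varepsilon\leqslant1/2$.*

| Method | Exactly $k$ parameters | At most $(1+\varepsilon)k$ parameters |
|---|---|---|
| Φ-pruning (Proposition 2.1) | $D$ | $\Theta(D)$ |
| SynFlow (Proposition 2.1) | at least $D$ | $\Omega(D)$ |
| Threshold rounding | no guarantee | $1+1/\varepsilon$ |
| **Theorem 4.1** | $O(\log(1+k))$ | $O(\log(1/\varepsilon))$ |
| **Conditional lower bound**, fixed $D,\varepsilon$ | $\Omega(D)$ | $\Omega(\min\{D,\log(1/\varepsilon)\})$ |

**Proof sketch of Theorem 4.1.** A function can climb from $0$ to $1$ and back along a path while the sum of its squared increments is only $O(1/D)$. To detect such slow excursions, we let the increments be chosen adaptively. For a function $f$ from the states to a Euclidean space, define

$$\mathcal E(f):=\max\ \mathbb E\sum_{j=1}^{n+1}\|f(X_{\nu_j})-f(X_{\nu_{j-1}})\|^2, \tag{7}$$

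where the maximum is over stopping times $0=\nu_0\leqslant\nu_1\leqslant\dots\leqslant\nu_{n+1}\leqslant n+1$. This energy is convex in the Gram matrix of $f$ and computable by dynamic programming. Moreover, every set $T$ admits a function equal to one on $T$, and to zero at $o$ and $\partial$, with energy $O(\mathrm{Cap}(T))$.

We round the resulting relaxation with Gaussian thresholds, in the spirit of orthogonal separators [Chlamtáč et al., 2006, Bansal et al., 2014]. Two difficulties arise. First, the whole trajectory must be controlled without a union bound over its steps. We do this by chaining along stopping times, borrowing the jump-counting idea behind martingale variation inequalities [Lépingle, 1976, Bourgain, 1989].

Second, the low-energy function associated with $T$ may have a support much larger than $T$, so the usual constraints on support size are unavailable. We constrain the *capacity* of each cluster of nearly parallel vectors instead. A large cluster is then already a good set to prune, and if all clusters are small, the Gaussian rounding succeeds.

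A greedy procedure combines the sets so obtained at the cost of a constant factor. The details are in Appendices C and D.

**Limitations.** The algorithm solves large convex programs and its constant is large, so we make no claim of practical efficiency. For signed weights, (6) compares path-metrics, which may greatly exceed the true errors. We treat a global budget, without retraining and without weights tied across successive layers.

## 5 Conclusion

Ranking parameters by their Φ-costs can lose a factor proportional to the depth, because it counts a destroyed path once for each of its pruned parameters. With slack $\varepsilon$, this loss can be reduced to $O(\log(1/\varepsilon))$ in polynomial time. Under SSEH and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, the smaller of these two losses is unavoidable up to a constant. For an exact budget and unbounded depth, the best ratio is $O(\log k)$ and, under the same assumptions, is not constant. Its precise growth remains open.

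# Appendices

## A The chain of a network and the ratio of Φ-pruning

*Proof of Lemma 2.1.* Set $a(v)=1$ for input neurons, and $a(v)=|b_v|+\sum_u|\theta^{u\to v}|\,a(u)$ otherwise. The sum of $a$ over the output neurons is $\|\Phi(\theta)\|_1$.

Choose an output $v$ with probability $a(v)/\|\Phi(\theta)\|_1$ and walk backwards. At a non-input neuron $v$, either select its bias and stop, with probability $|b_v|/a(v)$, or select an edge $u\to v$ and move to $u$, with probability $|\theta^{u\to v}|a(u)/a(v)$. Stop on reaching an input.

The probabilities telescope, so a path $p$ is drawn with probability $|\Phi_p(\theta)|/\|\Phi(\theta)\|_1$. This law is rescaling-invariant. Each selected edge determines the next neuron, so the selected parameters form an acyclic chain. Equation (4) concludes. □

**Shared and unprunable parameters.** In the weight-sharing model of Gonon et al. [2024a, Definition G.4], neurons are divided into ordered classes, and edges go from earlier to later classes. Neurons of one class have the same bias and the same list of weights from each earlier class. By induction, $a$ is constant on each class. The law of the next shared parameter thus depends only on the current class, and the same proof applies.

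If some parameters cannot be pruned, omit them from the selected sequence. By the strong Markov property the result is again an acyclic chain, whose transitions are computed by backward induction.

*Proof of Proposition 2.1.* Let $I$ be the set chosen by Φ-pruning and $I^*$ an optimal set, both of size $n-k$. Since a path contains at most $D$ parameters, (4) gives

$$\Delta(I)\leqslant\sum_{i\in I}\Delta(\{i\})\leqslant\sum_{i\in I^*}\Delta(\{i\})\leqslant D\,\Delta(I^*).$$

For the lower bound, fix an integer $b\geqslant2$ and let $a=\lceil(1+\varepsilon)(b+1)\rceil$. Take $a$ disjoint input-output paths, each with $D$ edges of weight one. Add one more such path, with its first weight changed to $2$. Connect $bD$ new inputs to the second neuron of this last path by *light* edges of weight $1-1/b$. Set $k=(b+1)D$.

Removing the first $a$ paths shows that $\mathrm{OPT}_k\leqslant a$. As long as only light edges have been removed, the remaining light edges have cost $1-1/b$, and all other edges have cost at least one. The light edges are therefore removed first, on any schedule. All of them are removed, since at most $(1+\varepsilon)k\leqslant aD$ edges are kept. The ratio is at least $(b-1)D/a$, which tends to $D/(1+\varepsilon)$ as $b\to\infty$. □

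## B Proof of Theorem 3.1

Represent a weighted graph by a symmetric probability distribution $\pi$ on $U\times U$. Let $\mu$ be its marginal and $P$ its random walk operator. In this appendix, norms and inner products of functions are taken with respect to $\mu$.

**Theorem B.1** [Raghavendra et al., 2012, Theorem 3.5]. *Assume SSEH. There is an absolute constant $\eta_0\in(0,1/2]$ such that, for all $\eta\in(0,\eta_0]$, integers $q\geqslant2$ and $\gamma>0$, it is NP-hard to distinguish the following cases.*

- ***Yes:*** *some $S\subseteq U$ has $\mu(S)=1/q$ and $\pi(S\times S^c)\leqslant2\eta/q$.*
- ***No:*** *every $S\subseteq U$ has $\pi(S\times S)\leqslant\mu(S)^{1+\eta/4}+\gamma$.*

This is a weakening of the published statement. Its Yes case has expansion at most $\eta+o(\eta)$. Its No case reads $\pi(S\times S)\leqslant\Gamma_{1-\eta/2}(\mu(S))+\gamma$, where $\Gamma_\rho(x)$ is the probability that two $\rho$-correlated standard Gaussians both lie in a given half-line of measure $x$. Hypercontractivity gives $\Gamma_\rho(x)\leqslant x^{2/(1+\rho)}$ [O'Donnell, 2014], and hence the form above.

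We first turn the No case into a contraction property.

**Lemma B.1.** *Suppose that $\pi(S\times S)\leqslant\mu(S)^{1+\eta/4}+4\gamma$ for every $S$, and set $K=2^{1+16/\eta}$. For every $f:U\to[0,1]$ and integer $j\geqslant0$,*

$$\|P^jf\|_2\leqslant2^{-j}\|f\|_2+2K\|f\|_1+6\sqrt\gamma. \tag{8}$$

*Proof.* Set $b=1/16$ and $\delta_0=2^{-32/\eta}$. Every set of measure at most $\delta_0$ satisfies $\pi(S\times S)\leqslant b^2\mu(S)+4\gamma$.

Let $a=\|f\|_1/\delta_0$ and $f_1=(f-a)_+$. By Markov's inequality, the sets $A_s=\{f_1>s\}$, for $s\geqslant0$, have measure at most $\delta_0$. We have

$$\langle f_1,Pf_1\rangle=2\iint_{0<s<t<1}\pi(A_s\times A_t)\,ds\,dt.$$

Where $s<bt$, bound the integrand by $\mu(A_t)$. This region contributes at most $b\|f_1\|_2^2$. Elsewhere $t\leqslant s/b$, and the integrand is at most $\pi(A_s\times A_s)\leqslant b^2\mu(A_s)+4\gamma$. This region contributes at most $b\|f_1\|_2^2+4\gamma$. Since $0\leqslant f-f_1\leqslant a$,

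$$\langle f,Pf\rangle=\langle f_1,Pf_1\rangle+\langle f-f_1,P(f+f_1)\rangle\leqslant2b\|f\|_2^2+\frac{2\|f\|_1^2}{\delta_0}+4\gamma.$$

Apply this inequality to $u=(f+Pf)/2$. We have $\|u\|_2\leqslant\|f\|_2$ and $\|u\|_1=\|f\|_1$. Expanding $\langle u,Pu\rangle$ and dropping two nonnegative terms gives $\langle u,Pu\rangle\geqslant\frac12\|Pf\|_2^2$. Therefore

$$\|Pf\|_2\leqslant\tfrac12\|f\|_2+K\|f\|_1+3\sqrt\gamma.$$

The operator $P$ preserves the range $[0,1]$ and the mean, so iteration gives (8). □

*Proof of Theorem 3.1.* Fix an integer $\ell\geqslant1$ and set

$$\eta=\eta_0/\ell,\qquad K=2^{1+16/\eta},\qquad q=\lceil4K^2\ell^2\rceil,\qquad\gamma=(24\ell q)^{-2}.$$

There is an absolute constant $A\geqslant2$ such that $4q\leqslant e^{A\ell}$. We show that, at depth $2\ell$ and with slack $\varepsilon\leqslant1/(4q)$, any ratio smaller than $\ell/84$ distinguishes the two cases of Theorem B.1.

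**1st step: removing the weights of the graph.** Given an instance $\pi_0$, discard its isolated vertices and define

$$N_0=\lceil|U|^2/\gamma\rceil,\qquad n_{uv}=4q\lceil N_0\pi_0(u,v)\rceil,\qquad n_u=\sum_vn_{uv},\qquad N=\sum_un_u.$$

Form a directed multigraph with $n_{uv}$ arcs from $u$ to $v$. The symmetric distribution $\pi(u,v)=n_{uv}/N$ satisfies $\pi\geqslant\pi_0/(1+\gamma)$, so it is within total variation distance $\gamma$ of $\pi_0$.

In the Yes case, some $S$ now has $|\mu(S)-1/q|\leqslant\gamma$ and $\pi(S\times S^c)\leqslant2\eta/q+\gamma$. In the No case, the assumption of Lemma B.1 holds, because $x\mapsto x^{1+\eta/4}$ is $2$-Lipschitz on $[0,1]$.

**2nd step: the network.** Create a ReLU neuron $(e,t)$ for each arc $e$ and $1\leqslant t\leqslant\ell$, and a ReLU neuron $(u,t)$ for each vertex $u$ and $1\leqslant t<\ell$. Add one input and one output. For an arc $e$ from $u$ to $v$, the neuron $(e,t)$ has two edges:

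- an incoming edge from $(u,t-1)$ of weight $1/n_u$, or from the input with weight $1/N$ if $t=1$;
- an outgoing edge of weight one to $(v,t)$, or to the output if $t=\ell$.

The network has depth $2\ell$ and $n=2\ell N$ nonzero parameters, and it satisfies (5). Its paths correspond to walks $(e_1,\dots,e_\ell)$, and $\Phi(\theta)$ is the law of the stationary random walk. In particular, each $e_t$ is uniform among the $N$ arcs. Set $m=\ell N/q$ and $k=n-m$.

**3rd step: the Yes case.** For every $t$, prune both edges of $(e,t)$ whenever the tail of $e$ is in $S$. This removes $2\ell N\mu(S)\geqslant m$ parameters. A destroyed walk either starts in $S$ or enters it at some step. Hence

$$\mathrm{OPT}_k\leqslant\mu(S)+\ell\,\pi(S^c\times S)\leqslant\frac{1+2\eta_0}{q}+2\ell\gamma\leqslant\frac3q. \tag{9}$$

**4th step: the No case.** Suppose that $I$ leaves at most $(1+\varepsilon)k$ parameters. Then $|I|\geqslant m-\varepsilon n\geqslant m/2$, so at least $m/4$ neurons $(e,t)$ lose an edge. Select exactly $m/4$ of them, and let $I_t$ be the set of arcs selected at step $t$. Define

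$$\delta_t=|I_t|/N,\qquad Z=\sum_t\mathbb 1_{e_t\in I_t},\qquad \sigma=\mathbb EZ=\sum_t\delta_t=\frac{\ell}{4q}.$$

Let $f_t(u)$ be the fraction of the arcs entering $u$ that belong to $I_t$, and $g_t(u)$ the corresponding fraction of the arcs leaving $u$. Both functions have mean $\delta_t$ and $L^2$ norm at most $\sqrt{\delta_t}$. For $s<t$, the Markov property and (8) give

$$\mathbb P(e_s\in I_s,\ e_t\in I_t)=\langle f_s,P^{t-s-1}g_t\rangle\leqslant\sqrt{\delta_s}\,\Big(2^{-(t-s-1)}\sqrt{\delta_t}+2K\delta_t+6\sqrt\gamma\Big).$$

By Cauchy–Schwarz, $\sum_s\sqrt{\delta_s\delta_{s+j}}\leqslant\sigma$ for each $j$, and $\sum_s\sqrt{\delta_s}\leqslant\sqrt{\ell\sigma}$. With our choice of $q$ and $\gamma$,

$$\mathbb EZ^2\leqslant\sigma+4\sigma+4K\sigma\sqrt{\ell\sigma}+6\ell^2\sqrt\gamma\leqslant7\sigma.$$

Consequently,

$$\Delta(I)\geqslant\mathbb P(Z>0)\geqslant\frac{\sigma^2}{\mathbb EZ^2}\geqslant\frac{\ell}{28q}. \tag{10}$$

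Since $\Delta(I)$ is computable in polynomial time, (9) and (10) prove the claim.

**5th step: choosing $\ell$.** Let $x=\min\{D,\ln(1/\varepsilon)\}$ and $c=1/(168A)$. If $x\geqslant A$, take $\ell=\lfloor x/A\rfloor$. Then $2\ell\leqslant D$, $\varepsilon\leqslant1/(4q)$ and $cx<\ell/84$, so the claim applies.

If $x<A$, then $cx<1$. No algorithm has ratio below one with slack at most $1/2$, as shown by a single neuron with two unit weights and $k=1$. □

## C Finding a large set of small capacity

Fix an acyclic chain on a set $V$ of size $n$. This appendix proves the following result.

**Theorem C.1.** *Given $\beta\in(0,1)$, one can compute a list of nonempty subsets of $V$, in time polynomial in the input size and $\ln(1/\beta)$, such that the following holds with probability at least $1-\beta$. For every nonempty $T\subseteq V$, some listed set $S$ satisfies*

$$\mathrm{Cap}(S)\leqslant C_1\ln\Big(\frac{en}{|T|}\Big)\,\mathrm{Cap}(T)\,\min\Big\{1,\frac{|S|}{|T|}\Big\}, \tag{11}$$

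*where $C_1$ is an absolute constant.*

We compare the energy (7) with capacity in both directions, and then build the relaxation.

**Lemma C.1.** *If $\mathrm{Cap}(T)\leqslant\kappa<1/2$, there is a function $f$ with values in $[0,1]$, equal to one on $T$ and to zero at $o$ and $\partial$, such that $\mathcal E(f)\leqslant8\kappa$ and $\mathrm{Cap}(\operatorname{supp}f)\leqslant2\kappa$.*

*Proof.* Let $h(v)$ be the probability that the chain started at $v$ visits $T$, time zero included. Then $h(X_t)$ is a supermartingale with values in $[0,1]$, and $h(o)\leqslant\kappa$.

The function $\varphi(y)=2y-y^2$ satisfies

$$(y'-y)^2=\varphi(y)-\varphi(y')+2(1-y)(y'-y).$$

Take $y=h(X_{\nu_{j-1}})$ and $y'=h(X_{\nu_j})$. By optional stopping, the last term has nonpositive expectation. Summing over $j$ gives $\mathcal E(h)\leqslant\varphi(h(o))\leqslant2\kappa$.

The function $f=(2h-1)_+$ has the required values, and $\mathcal E(f)\leqslant4\mathcal E(h)$. Its support is $\{h>1/2\}$, which has capacity at most $2\kappa$ by the maximal inequality for nonnegative supermartingales. □

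Let $\Psi(x)$ be the probability that a standard Gaussian exceeds $x$. We use two standard estimates:

$$\Psi(y)\leqslant e^{-(y^2-x^2)/2}\,\Psi(x)\quad(0\leqslant x\leqslant y),\qquad\Psi(\tau-1/\tau)\leqslant e^2\,\Psi(\tau)\quad(\tau\geqslant1). \tag{12}$$

The first holds because $e^{x^2/2}\Psi(x)$ decreases, and the second because $-\Psi'(x)/\Psi(x)\leqslant x+1$ for $x\geqslant0$. For a vector $y$, write $\bar y=y/\|y\|$, with $\bar0=0$.

**Lemma C.2 (Depth-free rounding).** *Let $f$ be vector-valued with $f(o)=f(\partial)=0$, and set $Y_t=f(X_t)$. Let $g$ be an independent standard Gaussian vector. There is an absolute constant $C_0$ such that, for every $\tau\geqslant1$,*

$$\mathbb E\max_t\Big(\|Y_t\|^2\,\mathbb 1_{\langle g,\bar Y_t\rangle\geqslant\tau}\Big)\leqslant C_0\,\tau^2\,\Psi(\tau)\,\mathcal E(f). \tag{13}$$

*Proof.* For $j\geqslant0$, set $\lambda_j=4^{-j-1}/\tau$ and $\tau_j=\tau-2^{-j}/\tau$.

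**Marks.** Time zero is a *$j$-mark*. After a $j$-mark $s$, the next one is the first $t>s$ such that $\|Y_t-Y_s\|>\lambda_j\|Y_t\|$, if there is one. Successive marks are stopping times, so (7) yields

$$\mathbb E\sum_{j\text{-marks }s}\|Y_s\|^2\leqslant\lambda_j^{-2}\,\mathcal E(f)=16^{j+1}\tau^2\,\mathcal E(f). \tag{14}$$

Let $[t]_j$ be the last $j$-mark at or before $t$. By construction,

$$\|Y_t-Y_{[t]_j}\|\leqslant\lambda_j\|Y_t\|. \tag{15}$$

**Chaining.** For a $j$-mark $s$ with $Y_s\neq0$, define

$$E_{0,s}=\{\langle g,\bar Y_s\rangle\geqslant\tau_0\},\qquad E_{j,s}=\{\langle g,\bar Y_s\rangle\geqslant\tau_j,\ \langle g,\bar Y_{[s]_{j-1}}\rangle<\tau_{j-1}\}\quad(j\geqslant1).$$

If $Y_s=0$, let $E_{j,s}$ be empty.

Suppose that $\langle g,\bar Y_t\rangle\geqslant\tau$. Since $f$ takes finitely many values, (15) gives $Y_{[t]_J}=Y_t$ for large $J$. Put $t_J=[t]_J$ and $t_{j-1}=[t_j]_{j-1}$ for $j=J,\dots,1$. As $\sum_j\lambda_j\leqslant1/3$, (15) gives $\|Y_{t_j}\|\geqslant\frac23\|Y_t\|$ for all $j$.

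The inequality $\langle g,\bar Y_{t_j}\rangle\geqslant\tau_j$ holds for $j=J$. For the least $j$ at which it holds, $E_{j,t_j}$ occurs. Therefore

$$\max_t\Big(\|Y_t\|^2\,\mathbb 1_{\langle g,\bar Y_t\rangle\geqslant\tau}\Big)\leqslant\frac94\sum_{j\geqslant0}\ \sum_{j\text{-marks }s}\|Y_s\|^2\,\mathbb 1_{E_{j,s}}. \tag{16}$$

**Gaussian estimates.** Condition on the trajectory. By (12), $\mathbb P(E_{0,s})\leqslant e^2\Psi(\tau)$.

For $j\geqslant1$ and $Y_s\neq0$, let $u=\bar Y_s$ and $u'=\bar Y_{[s]_{j-1}}$. By (15), these are unit vectors with $\|u-u'\|\leqslant d:=2\cdot4^{-j}/\tau$. Write $u'=au+w$ with $w\perp u$. Then $a\geqslant1-d^2/2>0$ and $\|w\|\leqslant d$. On $E_{j,s}$,

$$\langle g,w\rangle<\tau_{j-1}-a\tau_j\leqslant-\frac{2^{-j}}\tau+\frac{\tau d^2}2\leqslant-\frac{2^{-j-1}}\tau=-2^{j-2}d.$$

The variables $\langle g,u\rangle$ and $\langle g,w\rangle$ are independent, so

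$$\mathbb P(E_{j,s})\leqslant\Psi(\tau_0)\,\Psi(2^{j-2})\leqslant e^2\,\Psi(\tau)\,e^{-4^j/32}.$$

Insert these bounds in (16) and use (14). The series $\sum_j16^{j+1}e^{-4^j/32}$ converges, which proves (13). □

**The relaxation.** Fix an integer $1\leqslant r\leqslant n$ and $0<\kappa<1/2$. Set

$$W=\{v\in V:\mathrm{Cap}(\{v\})\leqslant2\kappa\},\qquad \zeta=\frac{\kappa}{4(n+1)}.$$

A positive semidefinite matrix $M$ indexed by $W$ is the Gram matrix of vectors $(f_v)_{v\in W}$. Extend $f$ by zero to all other states and write $\mathcal E(M)=\mathcal E(f)$. Let $\mathcal K(r,\kappa)$ be the set of symmetric matrices such that:

- **(a)** $M\succeq\frac\zeta2\mathrm{Id}$ and $r\leqslant\operatorname{tr}M\leqslant2n$;
- **(b)** $\mathcal E(M)\leqslant9\kappa$;
- **(c)** for every $v\in W$ and every stopping time $\nu\leqslant n+1$,

$$\mathbb E\left[\frac{M_{X_\nu,v}^2}{M_{X_\nu,X_\nu}};\ X_\nu\in W\right]\leqslant3\kappa\,M_{v,v}.$$

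**Lemma C.3.** *If some set of size $r$ has capacity at most $\kappa$, a point of $\mathcal K(r,\kappa)$ can be found in polynomial time.*

*Proof.* **Convexity and separation.** The function $\mathcal E(M)$ is a maximum of linear functions of $M$. Constraint (c) is convex because $(x,y)\mapsto x^2/y$ is convex for $y>0$.

Let $Q$ be the transition matrix. Denote by $F(u,v)$ the largest expected remaining sum in (7) when the last selected state is $u$ and the current state is $v$. Then $F(u,\partial)=\|f_u\|^2$ and, for $v\neq\partial$,

$$F(u,v)=\max\Big\{\sum_wQ(v,w)F(u,w),\ \ \|f_u-f_v\|^2+\sum_wQ(v,w)F(v,w)\Big\}.$$

Backward induction computes $\mathcal E(M)=F(o,o)$, together with a linear function of $M$ attaining the maximum. For each $v$, the largest left-hand side in (c) is an ordinary optimal stopping problem, also solved by backward induction. The gradient at an optimal rule gives a separating hyperplane. Separation for (a) is standard. Thus $\mathcal K(r,\kappa)$ has a polynomial-time separation oracle.

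**An interior point.** Take the scalar function $f$ of Lemma C.1. Its support $A$ is contained in $W$. Let $M^0=ff^{\mathsf T}+\zeta\,\mathrm{Id}$. Then

$$r+\zeta\leqslant\operatorname{tr}M^0\leqslant n+\tfrac18,\qquad\mathcal E(M^0)\leqslant8\kappa+2\zeta(n+1)=\tfrac{17}2\kappa.$$

The quantity $(M^0_{u,v})^2/M^0_{u,u}$ is at most $M^0_{v,v}\mathbb 1_{u\in A}$ if $v\in A$, and equals $M^0_{v,v}\mathbb 1_{u=v}$ otherwise. In both cases the left-hand side of (c) is at most $2\kappa M^0_{v,v}$.

Every constraint therefore holds at $M^0$ with a margin of at least $\kappa\zeta$. Near $M^0$, the constraint functions have Lipschitz constants polynomial in $n/\kappa$. Hence $\mathcal K(r,\kappa)$ contains a ball of radius $(\kappa/n)^{O(1)}$. By (a), it lies in the Frobenius ball of radius $2n$. The ellipsoid method [Grötschel et al., 1988] finds an exactly feasible rational point in polynomial time. □

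*Proof of Theorem C.1.* If some singleton has capacity zero, it satisfies (11) for every $T$, and we return it. Otherwise, we try every $r\in\{1,\dots,n\}$ and every power of two $\kappa$ between $\min_v\mathrm{Cap}(\{v\})$ and $1$. There are polynomially many such pairs. Each nonempty $T$ corresponds to a pair with $r=|T|$ and $\mathrm{Cap}(T)\leqslant\kappa<2\,\mathrm{Cap}(T)$.

It suffices to list, whenever some set of size $r$ has capacity at most $\kappa$, a nonempty set $S$ with

$$\mathrm{Cap}(S)\leqslant O(1)\,\ln(en/r)\,\frac\kappa r\,\min\{|S|,r\}. \tag{17}$$

If $\kappa\geqslant1/2$, take $S=V$. Otherwise run the algorithm of Lemma C.3, skipping the pair if no point is found within its time bound. Let $(f_v)$ have the resulting Gram matrix $M$, and define

$$B_v=\{u\in W:\langle\bar f_u,\bar f_v\rangle\geqslant1/2\}.$$

**Case 1: some $B_v$ has at least $r$ elements.** Apply (c) to the first visit to $B_v$, taking $\nu=n+1$ if there is none. This gives $\frac14\mathrm{Cap}(B_v)\leqslant3\kappa$, so $S=B_v$ satisfies (17).

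**Case 2: every $B_v$ has fewer than $r$ elements.** Set $\tau^2=6\ln(en/r)$, $\alpha=\Psi(\tau)$ and $R=\max_v\|f_v\|^2$. Draw a standard Gaussian vector $g$ and, independently, a uniform $z\in[0,R]$. Let

$$S=\{v\in W:\|f_v\|^2\geqslant z,\ \langle g,\bar f_v\rangle\geqslant\tau\}.$$

Then $\mathbb E|S|=\alpha\operatorname{tr}M/R\geqslant\alpha\max\{1,r/R\}$. Integrating over $z$ shows that $R\,\mathbb E\,\mathrm{Cap}(S)$ is the left-hand side of (13). By (b),

$$\mathbb E\,\mathrm{Cap}(S)\leqslant\frac{9C_0\tau^2\alpha\kappa}R\leqslant9C_0\tau^2\,\frac\kappa r\,\mathbb E|S|. \tag{18}$$

If $u\in W\setminus B_v$, then $\|\bar f_u+\bar f_v\|^2<3$. By the independence of $g$ and $z$, and by (12),

$$\mathbb P(u\in S\mid v\in S)\leqslant\frac{\Psi(2\tau/\sqrt3)}{\Psi(\tau)}\leqslant e^{-\tau^2/6}\leqslant\frac rn.$$

It follows that $\mathbb E[\,|S|\mid v\in S]\leqslant2r$. Jensen's inequality now gives

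$$\mathbb E\min\{|S|,r\}\geqslant\mathbb E\frac{r|S|}{r+|S|}=\sum_{v\in W}\mathbb P(v\in S)\,\mathbb E\Big[\frac r{r+|S|}\,\Big|\,v\in S\Big]\geqslant\frac13\,\mathbb E|S|. \tag{19}$$

Set $\Lambda=27C_0\tau^2\kappa/r$. By (18) and (19), $\mathbb E\,\mathrm{Cap}(S)\leqslant\Lambda\,\mathbb E\min\{|S|,r\}$. Outcomes with $\mathrm{Cap}(S)>2\Lambda\min\{|S|,r\}$ therefore contribute at most half of $\mathbb E\min\{|S|,r\}$. So $S$ is nonempty and satisfies (17) with probability at least

$$\frac{\mathbb E\min\{|S|,r\}}{2r}\geqslant\frac\alpha{6r}\geqslant(en)^{-O(1)}.$$

We list all nonempty outcomes of polynomially many independent trials, and conclude by a union bound over the pairs $(r,\kappa)$. Polynomially many bits of precision suffice for the sampling, since each comparison defining $S$ involves a standard Gaussian or the uniform variable $z/R$, both of bounded density. □

## D Proof of Theorem 4.1

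Write $\Delta(S\mid I)=\Delta(I\cup S)-\Delta(I)$. By (4), this is the pruning error of $S$ in the network $\theta_I$. Unless it vanishes identically, it is proportional to the capacity for the chain of $\theta_I$, which is the original chain conditioned to avoid $I$. Theorem C.1 thus applies to $\Delta(\cdot\mid I)$ on $V\setminus I$. If it vanishes identically, we simply list $V\setminus I$.

Set $m=n-k$, and let $I^*$ be optimal with $|I^*|=m$. The following lemma, which reflects the principal partition of a submodular function [Fujishige, 1980], prevents the loss of a second logarithm.

**Lemma D.1.** *There are numbers $0\leqslant y_1\leqslant\dots\leqslant y_m$ with sum $\mathrm{OPT}_k$ such that, whenever $|I|<j\leqslant m$, some $T\subseteq V\setminus I$ satisfies*

$$|T|\geqslant j-|I|,\qquad\Delta(T\mid I)\leqslant\min\{y_j|T|,\ \mathrm{OPT}_k\}.$$

*Proof.* Let $\psi$ be the lower convex envelope on $[0,m]$ of the points $(|A|,\Delta(A))$, for $A\subseteq I^*$. Set $y_j=\psi(j)-\psi(j-1)$. Since $\psi\geqslant0$, $\psi(0)=0$ and $\psi(m)=\mathrm{OPT}_k$, these numbers are nonnegative, nondecreasing, and have the stated sum.

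Consider the maximal affine piece of $\psi$ containing $[j-1,j]$. Its right endpoint comes from a set $A\subseteq I^*$ with $|A|\geqslant j$, and this set minimizes $\Delta(A)-y_j|A|$ among subsets of $I^*$. Let $T=A\setminus I$. Submodularity and minimality give

$$\Delta(T\mid I)\leqslant\Delta(A)-\Delta(A\cap I)\leqslant y_j|T|.$$

The middle term is also at most $\Delta(I^*)$. □

**The algorithm.** Call a set $I$ *complete* if $n-|I|\leqslant(1+\varepsilon)k$. If the empty set is complete, return it. Otherwise start from $I=\emptyset$ and repeat:

1. Compute the list of Theorem C.1 for $\Delta(\cdot\mid I)$, with $\beta=1/(3n)$.
2. Record every complete set $I\cup S$ with $S$ in the list.
3. If all these unions are complete, stop. Otherwise, among the listed $S$ for which $I\cup S$ is incomplete, choose one minimizing $\Delta(S\mid I)/|S|$ and add it to $I$.

Return a recorded set with the smallest $\Delta$.

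*Proof of Theorem 4.1.* Each list is nonempty and $I$ grows strictly, so the algorithm returns a complete set after at most $n$ rounds. With probability at least $2/3$, all calls to Theorem C.1 succeed. Assume that they do.

Consider a round with $|I|=i$. Since $I$ is incomplete, $m-i\geqslant\max\{1,\varepsilon k\}$. Apply Lemma D.1 with $j(i)=\lceil(m+i)/2\rceil$. The resulting set has $|T|\geqslant(m-i)/2$, and $k+(m-i)$ parameters remain. Hence

$$C_1\ln\frac{e(n-i)}{|T|}\leqslant L:=C_1\ln\big(2e(1+\min\{k,1/\varepsilon\})\big).$$

By (11), the list contains a set $S^\circ$ such that

$$\Delta(S^\circ\mid I)\leqslant L\,y_{j(i)}\,|S^\circ|\qquad\text{and}\qquad\Delta(S^\circ\mid I)\leqslant L\,\mathrm{OPT}_k. \tag{20}$$

Fix one such set in each round, and consider the first round in which $I\cup S^\circ$ is complete. There is such a round, since all unions are complete in the last one.

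In every earlier round, $S^\circ$ was eligible in step 3. The set $S$ actually added then satisfies $i+|S|<m$ and

$$\Delta(S\mid I)\leqslant L\,y_{j(i)}\,|S|\leqslant L\sum_{i'=i}^{i+|S|-1}y_{j(i')}.$$

These ranges of indices are disjoint across rounds, and $j(\cdot)$ takes each value at most twice. The earlier rounds therefore cost at most $2L\sum_jy_j=2L\,\mathrm{OPT}_k$ in total. By (20), the complete set $I\cup S^\circ$ recorded in the round under consideration has error at most $3L\,\mathrm{OPT}_k$. Since $\min\{k,1/\varepsilon\}\geqslant1$, this proves (6). □
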